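\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\title{Time--Varying Structural Vector Moving Average ($\infty$) Models with Rough Volatility:\\ Identification, Optimal Estimation and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Impulse responses in time--varying models are usually identified by assuming invertibility and a recursive ordering. Identification through heteroskedasticity avoids the ordering, but in its classical form holds the responses fixed. This paper studies a vector moving average model whose summable coefficients all drift smoothly. We show that shocks whose variances are jointly less smooth than the coefficients have identified responses, up to label, sign and scale. The responses must satisfy a no--common--zero condition and a rank condition, both generic. The shocks may be Gaussian, non--invertible and more numerous than the variables. For coefficients with $s\ge2$ derivatives and variance paths of exact roughness $H\in(0,1)$, the minimax rate at a given date is $T^{-s(s-H)/(2s^2+s-H)}$. It is attained without knowing $H$, the variances or the number of rough shocks. For $s=2$ and exogenous Brownian log variances, the rate given the path is $T^{-6/19}$. Confidence intervals are obtained under serial independence, undersmoothing and further regularity conditions.
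\end{abstract}

\section{Introduction}

A long--running question in macroeconomics is whether an economy changes because its shocks change in size or because it responds to them differently. Time--varying vector autoregressions (VARs) were built to allow both possibilities \citep{prim,sz}. \citet{ygp} place such models within a general class of time--varying vector moving average (VMA) processes of infinite order, and develop limit theory for the moments of that class. They estimate impulse responses for a subclass only: stable finite--order VARs with a triangular impact matrix. This requires as many shocks as variables, shocks that can be recovered from current and past data, and a known causal ordering. When every ingredient of the model is smooth, some such restriction is unavoidable, since a local spectral density has many smooth factorizations.

For constant coefficients there are well--known alternatives. Changes in shock variances remove the need for an ordering \citep{sf,rig,lewis}. Independent non--Gaussian shocks \citep{gmr,vel} or an external instrument \citep{pw} allow one to dispense with invertibility. The first route is attractive because changing volatility is so visible in the data. However, it assumes that the responses stay fixed while the variances move, which is the very hypothesis under debate. Among time--varying models, \citet{bkm} rely on external instruments, and \citet{cw} use volatility within Markov regimes in which the structural matrix is constant. In signal processing, \citet{ps} separate nonstationary sources that pass through a fixed filter, and \citet{kb} give an algorithm for moving filters. We know of no identification theorem or optimal rate from heteroskedasticity for a non--invertible system whose responses all drift nonparametrically.

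This paper shows that the responses need only be \emph{smoother} than the variances. The local autocovariances of the data trace out a curve. Apart from a smooth term, this curve lies in a slowly moving subspace, spanned by the autocovariances that the individual shocks generate. If the variances are rough, the curve explores the subspace before the subspace has had time to move. Each shock is then recognized within the subspace because its spectral density has rank one. The random--walk log volatilities common in applied work, scaled to remain bounded over the sample, are rough enough.

Several ingredients are borrowed. Differencing covariances to remove shocks of stable variance is the idea of \citet{rs}. That a regressor varying on a finer scale than a confounder is informative is familiar in spatial statistics \citep{pac}. The use of $2\times2$ minors to find rank--one elements of a subspace is taken from \citet{js} and \citet{dl}. The role of common zeros goes back to blind channel identification \citep{txk}. Our moment approximation is a version of the Beveridge--Nelson argument of \citet{phs} and \citet{ygp}.

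There are three main results. All assume smooth, summable coefficients and two generic conditions on the responses (Assumptions \ref{A1}--\ref{A3}), and all concern responses up to label, sign and scale. First, the responses at a date can be estimated consistently if no smooth combination of the variances, with weights not all zero at that date, is smooth near it. For a single shock of interest this condition is also necessary. Second, for variance paths of exact roughness $H\in(0,1)$ and coefficients with $s\ge2$ derivatives, the minimax rate is
\begin{equation}\label{rate}
r_T=T^{-s(s-H)/D},\qquad D=2s^2+s-H .
\end{equation}
Our estimator adapts to $H$ and to the number of rough shocks with no logarithmic loss. The lower bound already holds in a square static model with known variances. Thus infinite order, non--invertibility and extra shocks cost nothing in rate. Third, under additional regularity conditions, a one--step version of the estimator has a standard normal $t$--statistic.

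Section \ref{S2} introduces the model and studies identification. Section \ref{S3} gives the estimator, the lower bound and the distribution theory. Section \ref{S4} concludes. All proofs are in Appendix A.

We use the following notation. The Euclidean, Frobenius or Hilbert--Schmidt norm is $\|\cdot\|$, and $\tau_t=t/T$. An integer $s\ge2$ is fixed, $\|G\|_{(s)}=\max_{i<s}\sup\|G^{(i)}\|+\mathrm{Lip}(G^{(s-1)})$, and $G$ is called \emph{smooth} if this is finite. A sequence of real matrices $(G_l)_{l\in\mathbb Z}$ is identified with $G(z)=\sum_lG_lz^l$. It is \emph{one--sided} if $G_l=0$ for $l<0$. We write $G^*(z)=G(1/z)^\top$ and
\[
|G|_+=\sum_l(1+|l|)\|G_l\|,\qquad |G|_-^2=\sum_l(1+|l|)^{-2}\|G_l\|^2 .
\]
The real Hilbert space of $d\times d$ sequences with $G=G^*$ and norm $|\cdot|_-$ is $\HH$. Adjoints of operators are marked by $\dagger$. Finally, $a\wedge b$ is the vector of $2\times2$ minors of the matrix $(a,b)$.

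\section{The Structural Time--Varying VMA$(\infty)$}\label{S2}

We observe $x_1,\ldots,x_T\in\RR^d$, $d\ge2$, generated by
\begin{equation}\label{model}
x_t=\mu(\tau_t)+\sum_{k=1}^q\sum_{j=0}^\infty b_{k,j}(\tau_t)\,v_{k,t-j}^{1/2}\,\epsilon_{k,t-j}+\sum_{j=0}^\infty C_j(\tau_t)\eta_{t-j}.
\end{equation}
There are $q\ge1$ shocks of interest. Their variances $v_t=(v_{1,t},\ldots,v_{q,t})^\top$ are unknown, and $b_{k,j}(\tau)\in\RR^d$ is the response to shock $k$ at horizon $j$. The last term is a background of unknown dimension, which may be absent. It collects measurement errors and shocks with smooth variances. The functions are defined on $\RR$ and, unless stated otherwise, may depend on $T$. The variances are nonrandom; random variances independent of the shocks are handled by conditioning.

Fix a date $\tau\in(0,1)$. Write $b_k=b_k(z)=\sum_jb_{k,j}(\tau)z^j$ and $B=(b_1,\ldots,b_q)$. Since the scale of $b_k$ can be moved into $v_k$, the target is $\theta_k=b_k/\|b_{k,0}\|$. The loss is
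\begin{equation}\label{loss}
\LL(\wt B,B)=\min_{\pi}\max_{k\le q}\min_{\pm}|\pm\wt\theta_{\pi(k)}-\theta_k|_- ,
\end{equation}
where $\pi$ runs over permutations. The error at horizon $j$ is at most $(1+j)\LL$.

\subsection{Assumptions and Examples}

Throughout, $M$ is a fixed, possibly large, constant.

\begin{assumption}\label{A1}
$\|\mu\|_{(s)}+\sum_{j\ge0}(1+j)\big(\sum_k\|b_{k,j}\|_{(s)}+\|C_j\|_{(s)}\big)\le M$, and $M^{-1}\le v_{k,t}\le M$ for all $k,t$.
\end{assumption}

\begin{assumption}\label{A2}
The vectors $\xi_t=(\epsilon_t^\top,\eta_t^\top)^\top$ are martingale differences for a filtration $\{\mathcal F_t\}$, with $E(\xi_t\xi_t^\top|\mathcal F_{t-1})=I$ and $E\|\xi_t\|^4\le M$.
\end{assumption}

\begin{assumption}\label{A3}
$B$ belongs to the set $\mathcal B_q$ of $q$--tuples of one--sided sequences with $|b_k|_+\le M$ such that:
\begin{enumerate}
\item for each $k$ there is a one--sided $a_k$ with $|a_k|_+\le M$ and $a_k(z)^\top b_k(z)=1$;
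\item $\big|\sum_{k<l}c_{kl}(b_k\wedge b_l)(b_k\wedge b_l)^*\big|_-\ge\|c\|/M$ for every real array $c=(c_{kl})_{k<l}$.
\end{enumerate}
\end{assumption}

With $s=2$, Assumptions \ref{A1} and \ref{A2} are close to those of \citet{ygp}, except that no regularity is asked of $v_t$. Assumption \ref{A3}.1 says that shock $k$ could be recovered from current and past data if it were the only shock. This is much weaker than invertibility of the system. Some condition of this type is needed, because delaying all responses to a shock cannot be distinguished from redating the shock. Assumption \ref{A3}.2 is empty when $q=1$.

\begin{proposition}\label{P1}
Let $b_1,\ldots,b_q$ be one--sided with $|b_k|_+<\infty$. The following statements refer to some finite $M$.
\begin{enumerate}
\item Assumption \ref{A3}.1 holds if and only if, for each $k$, the entries of $b_k(z)$ have no common zero in $|z|\le1$.
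\item Assumption \ref{A3}.2 holds if $B(z)$ has rank $q$ at some point of the unit circle.
\item For any $d\ge2$, $q\ge1$ and $p\ge2^q$, Assumption \ref{A3} holds for Lebesgue almost every polynomial $B$ of degree at most $p$.
\end{enumerate}
\end{proposition}

\begin{example}\normalfont
Let $B(z)=A(z)^{-1}\omega$, where $A(z)$ is a stable VAR polynomial and $\omega$ is any nonsingular matrix. Then Assumption \ref{A3} holds, and no zeros are imposed on $\omega$.
\end{example}

\begin{example}\normalfont
In the fiscal foresight model of \citet{lwy}, tax news moves the tax rate by $z^2$ and capital by a nonzero multiple of $(z+c)/(1-\alpha z)$, with $0<c,\alpha<1$. Neither filter is invertible. They have no common zero, so Assumption \ref{A3}.1 holds.
\end{example}

\begin{example}\label{E3}\normalfont
The responses $b_k(z)=(1,z^{2^k})^\top$, $k\le q$, satisfy Assumption \ref{A3}. Two variables can therefore carry any finite number of shocks.
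\end{example}

\subsection{Identification}

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold with functions that do not depend on $T$. Let $v_t=v(\tau_t)$, where $v$ is right continuous with left limits.
\begin{enumerate}
\item Suppose that, for every smooth $\delta:\RR\to\RR^q$,
\begin{equation}\label{nonsmooth}
\delta^\top v\text{ is smooth on a neighbourhood of }\tau\quad\Longrightarrow\quad\delta(\tau)=0.
\end{equation}
Then some estimator $\wh B$, using only the data and $(q,s,M)$, satisfies $\LL(\wh B,B)\to_P0$.
\item Suppose instead that some $v_k$ is smooth near $\tau$. Then there are two Gaussian models with variance path $v$, satisfying Assumptions \ref{A1}--\ref{A3} for a larger $M$, that give the data the same distribution for every $T$. The first has the given functions $b_{k,j}(\cdot)$, and the responses $\wt B$ of the second satisfy $\LL(\wt B,B)>0$.
\end{enumerate}
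\end{theorem}

For $q=1$ the two cases are exhaustive. The responses at $\tau$ are identified whatever the background exactly when the variance is smooth on no neighbourhood of $\tau$. A break or a kink at $\tau$ is enough.

The first result also makes the usual restrictions checkable. A recursive ordering can be compared with the estimated impact responses. Moreover, on $\mathcal B_q$ convergence in $\LL$ implies uniform convergence of the normalized responses on the closed unit disc. If $q=d$ and $\det B(z)$ has no zero on the circle, Rouch\'e's theorem shows that the number of non--invertible roots is estimated consistently.

\section{Estimation under Rough Volatility}\label{S3}

\subsection{Estimation Method and Rate of Convergence}

We use two time scales. Given integers $n,J\ge1$, put
\[
g=n/T,\qquad h=(s+1)Jg,\qquad u_t=(\tau_t-\tau)/h .
\]
Split the dates $\lfloor\tau T\rfloor-Th<t\le\lfloor\tau T\rfloor+Th$ into $2J$ consecutive blocks, and each block into $s+1$ cells of $n$ dates. For a sequence $y_t$, let $\bar y_{i,a}$ be its mean on cell $a$ of block $i$, and define
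\[
\Delta_i[y]=\sum_{a=0}^s(-1)^a\binom sa\bar y_{i,a}.
\]
This contrast annihilates polynomials of degree less than $s$. Write $\avg_i$ for the average over blocks, and $[y]_p=(\avg_i\|y_i\|^p)^{1/p}$ for an array indexed by blocks.

Let $\bar v_i$ and $\bar u_i$ be the means of $v_t$ and $u_t$ on block $i$, and let $\nu_i$ be the root mean square of $\|v_t-\bar v_i\|$ there. Put $\zeta_i=(1,\bar u_i,\ldots,\bar u_i^{s-1})^\top\otimes\Delta_i[v]$.

\begin{definition}
The variance path is $H$--rough at $(n,J)$ if $[\nu]_4\le Mg^H$ and, whenever $J\ge M$, $\lambda_{\min}(\avg_i\zeta_i\zeta_i^\top)\ge g^{2H}/M$.
\end{definition}

Let $\mathcal J$ be the powers of two in $[1,T^{1/(2s^2)}]$, and let $n_J=\lceil T(TJ)^{-1/(2s+1)}\rceil$.

\begin{assumption}\label{A4}
For some $H\in(0,1)$, the variance path is $H$--rough at $(n_J,J)$ for every $J\in\mathcal J$.
\end{assumption}

Assumption \ref{A4} is what we mean by exact roughness. Over a fraction $g$ of the sample the variances move by about $g^H$, in $q$ different directions and throughout the window. For examples, let $\chi(w)=\max\{0,\min(w,1-w)\}$, let $\Sigma$ be positive definite, and set
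\begin{equation}\label{schauder}
v_{k,t}=e^{W_k(\tau_t)},\qquad W(w)=\Sigma^{1/2}\Big\{\gamma w+\sum_{a\ge0}\sum_{i=0}^{2^a-1}2^{-aH}\gamma_{a,i}\,\chi(2^aw-i)\Big\}
\end{equation}
for $w\in[0,1]$, with $W$ held constant on either side of this interval.

\begin{proposition}\label{P2}
Let the entries of the $q$--vectors $\gamma,\gamma_{a,i}$ be independent. Suppose either that they are standard normal and $H=1/2$, so that $W$ is a Brownian motion, or that they are symmetric signs and $H\in(0,1)$. For each $\varepsilon>0$ there is an $M$ such that, for all large $T$, the bounds on $v_{k,t}$ and Assumption \ref{A4} hold with probability at least $1-\varepsilon$. The same is true of $H$--roughness along any given sequence with $n,J\to\infty$ and $h\to0$. In the second case all paths are $H$--H\"older with a common constant.
\end{proposition}

For $t\le T-\sqrt T$ define $Y_t\in\HH$ by $Y_{t,l}=Y_{t,-l}^\top=x_{t+l}x_t^\top$ for $0\le l\le\sqrt T$, with zeros at the other lags. Let
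\[
Z_{i,r}=\Delta_i[u^rY],\qquad r=0,\ldots,s-1 .
\]
No demeaning is needed, because the contrasts remove the smooth trend. The estimator has four steps.

\begin{enumerate}
\item Let $\wh J$ be the smallest $J\in\mathcal J$ such that $J^s[Z_{\cdot,0}]_2\ge1$ when $n=n_J$. Use $(n_{\wh J},\wh J)$ below.
\item Let $\wh q$ be the number of eigenvalues of the operator $\avg_iZ_{i,0}\otimes Z_{i,0}$ that exceed the largest one divided by $\log T$. Let $\wh V:\RR^{\wh q}\to\HH$ have the corresponding orthonormal eigenvectors as columns.
\item Stack the vectors $\wh V^\dagger Z_{i,r}$, $r<s$, into $X_i$. Regress $Z_{i,0}$ on $X_i$:
\[
\wh\Pi=(\wh\Pi_0,\ldots,\wh\Pi_{s-1})=\Big(\sum_iZ_{i,0}X_i^\top\Big)\Big(\sum_iX_iX_i^\top\Big)^{-1}.
\]
Let $\wh P$ be the orthogonal projection of $\HH$ onto the range of $\wh\Pi_0$.
\item Let $\wh B$ be a measurable minimizer of $\max_k|(I-\wh P)\wt b_k\wt b_k^*|_-$ over $\wt B\in\mathcal B_{\wh q}$.
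\end{enumerate}
If a step is undefined, $\wh B$ is chosen arbitrarily. We set $\LL=\infty$ when $\wh q\ne q$.

\begin{theorem}\label{T2}
Fix $H\in(0,1)$. Uniformly over the models satisfying Assumptions \ref{A1}--\ref{A4}, $\Pr(\wh q=q)\to1$ and $\LL(\wh B,B)=O_P(r_T)$, with $r_T$ given in \eqref{rate}.
\end{theorem}

The rate balances three errors. The responses drift over the window, which costs $h^s$. Smooth terms leak through the contrasts, which costs $g^{s-H}$. The sampling error is $(Th)^{-1/2}g^{-H}$. As $H\to0$ the exponent approaches the usual $s/(2s+1)$.

\subsection{Optimality}

\begin{theorem}\label{T3}
Let $H\in(0,1)$ and $v_t=v(\tau_t)$, where $v$ is any $H$--H\"older function with constant $M$ and entries in $[M^{-1},M]$. There are constants $c>0$ and $M'$, depending only on $(M,d,s,H)$, with the following property. For all large $T$ there are two Gaussian models with variance path $v$, satisfying Assumptions \ref{A1}--\ref{A3} with $M'$, such that every estimator has loss at least $cr_T$ with probability at least $1/4$ in one of them. The pair can be chosen in either of two ways:
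\begin{enumerate}
\item the first model has any prescribed functions $b_{k,j}(\cdot)$ satisfying Assumptions \ref{A1} and \ref{A3};
\item if $q=d$, both models are static and invertible, with no trend and no background.
\end{enumerate}
\end{theorem}

The estimator in Theorem \ref{T3} may know $v$. By Proposition \ref{P2}, for each large $T$ some H\"older path satisfies Assumption \ref{A4}. Hence, for $M$ large enough, \emph{$r_T$ is the minimax rate over the class defined by Assumptions \ref{A1}--\ref{A4}.}

For $s=2$ and Brownian log variances, Theorem \ref{T2} gives $T^{-6/19}$. This compares with $T^{-2/5}$ for a smooth VAR with a known ordering. Brownian paths are H\"older of every order below $1/2$, so Theorem \ref{T3} shows that the exponent $6/19$ cannot be raised. Here the worst case is taken over the coefficient functions given the variance path.

\subsection{Inference on Impulse Responses}

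We now take $q$ as known and replace Step 1 by a nonrandom pair $(n,J)$.

\begin{assumption}\label{A5}
\begin{enumerate}
\item $B$ does not depend on $T$ and $\sum_jj^2\|b_{k,j}(\tau)\|\le M$ for each $k$. This bound is also imposed in Step 4.
\item The $\xi_t$ are independent over $t$, and $E\|\xi_t\|^8\le M$.
\item The stacked data vector $x$ satisfies $\mathrm{Var}(x^\top Qx)\ge\|Q\|^2/M$ for every symmetric matrix $Q$.
\item The variance path is $H$--rough at $(n,J)$ for some $H\in(0,1)$, and
\[
J\to\infty,\qquad h\to0,\qquad\sqrt{Jn}\,(g^s+h^sg^H)\to0,\qquad J/(ng^{2H})\to0 .
\]
\end{enumerate}
\end{assumption}

Assumption \ref{A5}.3 holds if the data are Gaussian with covariance eigenvalues bounded away from zero. It also holds if they contain independent, nondegenerate Gaussian white measurement error. The limits in Assumption \ref{A5}.4 hold for $J\asymp T^{H/D}$ and $n\asymp n_J/\log T$, a choice that uses $H$.

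Let $\wh\theta$ be a normalized column of $\wh B$. Let $\theta$ be the true response matched to it, in label and sign, by \eqref{loss}. For $G\in\HH$, define $\wh RG$ as the one--sided sequence $\delta$, with $|\delta|_-<\infty$, that solves the linear least squares problem
\[
\min_\delta\ \big|(I-\wh P)(\delta\wh\theta^*+\wh\theta\delta^*-G)\big|_-^2+(\wh\theta_0^\top\delta_0)^2 .
\]
The one--step estimator is $\check\theta=\wh\theta-\wh R(\wh\theta\wh\theta^*)$. Fix a variable $a$ and a horizon $j\ge1$. Define $\wh\lambda\in\HH$ by $\langle\wh\lambda,G\rangle=(\wh RG)_{a,j}$, and put
\[
\wh\alpha_i=X_i^\top\Big(\sum_{i'}X_{i'}X_{i'}^\top\Big)^{-1}\begin{pmatrix}\wh V^\dagger(\wh\theta\wh\theta^*)\\0\end{pmatrix},\qquad
\wh\sigma^2=\sum_i\wh\alpha_i^2\,\langle\wh\lambda,Z_{i,0}-\wh\Pi X_i\rangle^2 .
\]

\begin{theorem}\label{T4}
Under Assumptions \ref{A1}--\ref{A3} and \ref{A5}, $(\check\theta_{a,j}-\theta_{a,j})/\wh\sigma\to_DN(0,1)$, and $\wh\sigma=O_P(\varrho)$ with $\varrho=(Jn)^{-1/2}g^{-H}$.
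\end{theorem}

The standard error is the usual heteroskedasticity--robust one for the block regression, so no separate long--run variance is estimated. With the above choice of $(n,J)$, the confidence interval has length $O_P(r_T(\log T)^{H+1/2})$.

\section{Conclusion}\label{S4}

Under Assumptions \ref{A1}--\ref{A3}, a gap in smoothness between shock variances and transmission identifies the responses of a time--varying VMA$(\infty)$. It replaces ordering, invertibility and equality between the numbers of shocks and variables. When the gap is measured by Assumption \ref{A4}, we have determined the optimal rate. Under Assumption \ref{A5} we have also obtained confidence intervals.

Several questions remain. Condition \eqref{nonsmooth} is shown to be necessary only for one shock, and the rate is determined only for $H<1$. Volatility that responds to past shocks is not covered. Step 4 is a nonconvex minimization for which we claim no efficient algorithm. Finally, the results are asymptotic, and we have not studied the sample sizes needed in practice.

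\section*{Appendix A}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

Appendix A.1 fixes notation and Appendix A.2 states three lemmas. The main results are proved in Appendix A.3 and the lemmas in Appendix A.4. Unless stated otherwise, the positive constants $c,C$ depend only on $(M,d,s,H)$ and may change from line to line. Assumption \ref{A2} bounds $q$ in terms of $M$.

\section{Notation}

Since $1+|l|\le(1+|j|)(1+|l+j|)$, conformable sequences satisfy
\begin{equation}\label{mult}
|GG'|_+\le|G|_+|G'|_+,\qquad |GG'|_-\le\min\{|G|_+|G'|_-,\ |G|_-|G'|_+\}.
\end{equation}
Let $f_k(w)\in\HH$ have coefficients $f_{k,l}(w)=\sum_jb_{k,j+l}(w)b_{k,j}(w)^\top$ for $l\ge0$. Let $F(w):\RR^q\to\HH$ have columns $f_k(w)$. Write $f_k=f_k(\tau)=b_kb_k^*$ and $F=F(\tau)$, and let $P$ be the orthogonal projection onto the range of $F$. Define $m(w)\in\HH$ by
\[
m_l(w)=\mu(w+l/T)\mu(w)^\top+\sum_jC_{j+l}(w+l/T)C_j(w)^\top,\qquad 0\le l\le\sqrt T,
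\]
and $m_l=0$ for $l>\sqrt T$. By Leibniz's rule all $\|m_l\|_{(s)}$ and $\|f_{k,l}\|_{(s)}$ are at most some $C_0$. The weights in $|\cdot|_-$ are summable, so $\|m\|_{(s)}+\|F(\cdot)\|_{(s)}\le C$.

We use two properties of the contrasts. First, $\|\Delta_i[y]\|$ is at most $C$ times the root mean square of $y$ on block $i$. Second, by Taylor's theorem,
\begin{equation}\label{taylor}
\|\Delta_i[G]\|\le Cg^s\,\mathrm{Lip}(G^{(s-1)})
\end{equation}
for a function $G$ evaluated at the points $\tau_t$, where the Lipschitz constant is taken on the block. Finally, $e_{i,r}=Z_{i,r}-EZ_{i,r}$.

\section{Preliminary Lemmas}

\begin{lemma}\label{L1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $c_t$ be nonrandom scalars vanishing outside $[1,T-\sqrt T]$.
\begin{enumerate}
\item $E|\sum_tc_t(Y_t-EY_t)|_-^p\le C(\sum_tc_t^2)^{p/2}$ for $p=2$, and also for $p=4$ if $E\|\xi_t\|^8\le M$.
\item $|\sum_tc_t\{EY_t-m(\tau_t)-F(\tau_t)v_t\}|_-\le C\sum_{t\in\mathbb Z}|c_{t+1}-c_t|$.
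\end{enumerate}
\end{lemma}

\begin{lemma}\label{L2}
The set $\mathcal B_q$ is compact in $\ell^1$. For $B,\wt B\in\mathcal B_q$ and $y\in\RR^q$,
\[
|Fy|_-\ge c\|y\|,\qquad\LL(\wt B,B)\le C\max_k|(I-P)\wt b_k\wt b_k^*|_- .
\]
\end{lemma}

\begin{lemma}\label{L3}
Let Assumptions \ref{A1}--\ref{A3} hold. Let $(n,J)$ be nonrandom with $h\to0$ and $ng^{2H}\to\infty$, and let the variance path be $H$--rough at $(n,J)$.
\begin{enumerate}
\item $Z_{i,r}=\bar u_i^rF\Delta_i[v]+\rho_{i,r}+e_{i,r}$, where $\rho_{i,r}$ is nonrandom and
\[
[\rho_{\cdot,r}]_4\le C\{g+1/n+(h+r/J)g^H\}.
\]
For any nonrandom $y_i$ in a separable Hilbert space,
\begin{equation}\label{noise}
E[e_{\cdot,r}]_2^2\le C/n,\qquad E\|\avg_ie_{i,r}\otimes y_i\|^2\le C[y]_2^2/(Jn).
\end{equation}
\item Suppose also that $J\to\infty$ and that $\wh V$ consists of the $q$ leading eigenvectors. With probability tending to one, $A=\wh V^\dagger F$ satisfies $\|A^{-1}\|\le C$, and there is $\Pi=(\Pi_0,\ldots,\Pi_{s-1})$ with $\Pi_0=FA^{-1}$ and $\|\Pi_r\|\le Ch^r$ such that
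\begin{equation}\label{resid}
Z_{i,0}-\Pi X_i=\beta_i+e_{i,0}-\sum_r\Pi_r\wh V^\dagger e_{i,r},\qquad[\beta]_4\le C(g^s+1/n+h^sg^H).
\end{equation}
Moreover, uniformly over the models,
\begin{equation}\label{main}
\|\wh\Pi-\Pi\|+\|\wh P-P\|=O_P\Big(g^{s-H}+h^s+\frac1{g^H\sqrt{Jn}}+\frac1{ng^{2H}}\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Proposition \ref{P1}]
(1). The complex one--sided scalar sequences with $|\cdot|_+<\infty$ form a commutative Banach algebra. Its characters are the evaluations at points of the closed unit disc. By Gelfand's theorem, finitely many elements generate the unit ideal exactly when they have no common zero there. Taking real parts of the coefficients gives a real $a_k$.

(2). At that point the vectors $b_k\wedge b_l$, $k<l$, are linearly independent, and hence so are their outer products.

(3). Take the responses of Example \ref{E3}, padded with zeros if $d>2$. The leading entry of $(b_k\wedge b_l)(b_k\wedge b_l)^*$ is $2-z^{2^l-2^k}-z^{2^k-2^l}$. The numbers $2^l-2^k$ are distinct, so these functions are linearly independent. The Gram determinant associated with Assumption \ref{A3}.2 is therefore a nonzero polynomial in the coefficients of $B$. So is the resultant of the first two entries of each $b_k$. Assumption \ref{A3} holds outside the zero sets of these polynomials.
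\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(1). Consider triples $(\wt B(\cdot),\wt m,\wt v)$ on $[0,1]$ of the following kind. The path $\wt B(\cdot)$ obeys the bound in Assumption \ref{A1}, with $\wt B(\tau)\in\mathcal B_q$. Each coefficient of $\wt m$ satisfies $\|\wt m_l\|_{(s)}\le C_0$. The function $\wt v$ is measurable with values in $[0,M]^q$. Use coefficientwise uniform convergence for the first two components and weak$^*$ convergence for the third. By the Arzel\`a--Ascoli and Banach--Alaoglu theorems, this set is compact and metrizable. The map sending a triple to
\[
\wt S(w)=\int_0^w(\wt m+\wt F\wt v)
\]
is continuous into $L^2([0,1];\HH)$.

Let $m^\circ$ be defined like $m$, without the shifts $l/T$ or the truncation, so that $m\to m^\circ$ uniformly in $\HH$. Let $S$ correspond to $(B(\cdot),m^\circ,v)$, and put $\wh S(w)=T^{-1}\sum_{t\le w(T-\sqrt T)}Y_t$. Lemma \ref{L1} and the Riemann integrability of $v$ give $\wh S\to_PS$ in $L^2$. Choose a triple minimizing $\|\wt S-\wh S\|_{L^2}$, and let $\wh B$ be its response at $\tau$. By compactness and continuity, it suffices to show that $\wt S=S$ implies $\LL(\wt B(\tau),B)=0$.

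If $\wt S=S$, then $m^\circ+Fv=\wt m+\wt F\wt v$ almost everywhere. By Lemma \ref{L2}, $\wt F(w)$ is injective near $\tau$, so the projection $\wt P(w)$ onto its range is smooth there. For $\lambda\in\HH$ put $\delta_k(w)=\langle\lambda,(I-\wt P(w))f_k(w)\rangle$. Then
\[
\delta(w)^\top v(w)=\langle\lambda,(I-\wt P(w))(\wt m(w)-m^\circ(w))\rangle
\]
almost everywhere near $\tau$, and everywhere near $\tau$ by right continuity. The right side is smooth. After multiplying $\delta$ by a cutoff, \eqref{nonsmooth} gives $\delta(\tau)=0$. As $\lambda$ is arbitrary, $(I-\wt P(\tau))f_k=0$ for every $k$. Lemma \ref{L2} completes the argument.

\medskip
(2). We describe a construction that is used again for Theorem \ref{T3}. Label the shock as the first, and take a unit vector $\iota$ orthogonal to $b_{1,0}(\tau)$. Let $\delta(\cdot)$ and $\wt v(\cdot)\ge M^{-1}$ be smooth scalar functions. Both models have $\mu=0$, independent standard normal $\xi_t$, and the given responses to shocks $2,\ldots,q$. The remaining filters are
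\[
\begin{array}{lll}
&\text{first shock}&\text{background}\\
\text{Model 0:}&b_1(w,z)&\big(b_1(w,z),\ \ \delta\sqrt{\wt v+\wt v^2}\,\iota,\ \ I_d\big),\\
\text{Model 1:}&b_1(w,z)+\delta\iota&\big(b_1(w,z)-\delta\wt v\iota,\ \ 0,\ \ I_d\big).
\end{array}
\]
Let $\mathbf B$ map a scalar sequence $y$ to $(\sum_jb_{1,j}(\tau_t)y_{t-j})_{t=1}^T$. Its operator norm is at most $M$. Let $\mathbf E$ map $y$ to $(\delta(\tau_t)\iota y_t)_{t=1}^T$, and let $\mathbf D=\mathrm{diag}(v_{1,t}-\wt v(\tau_t))$. The covariance matrices of the data satisfy $\Omega_0,\Omega_1\succeq I$, and expanding them gives
\begin{equation}\label{covdiff}
\Omega_1-\Omega_0=\mathbf{EDB}^\top+\mathbf{BDE}^\top+\mathbf{EDE}^\top .
\end{equation}
If $|\delta(\tau)|$ is small, Model 1 satisfies Assumption \ref{A3} with $2M$. Indeed, $1+\delta(\tau)a_1^\top\iota$ is invertible by a Neumann series, and the rank bound is stable by \eqref{mult}. The impact direction of the first shock turns through an angle of order $|\delta(\tau)|$. Distinct normalized columns of $B$ are separated, up to sign, by Lemma \ref{L2}. Hence
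\begin{equation}\label{sep}
\LL(\wt B,B)\ge c|\delta(\tau)| .
\end{equation}
Now choose $\wt v=v_1$ near $\tau$, and let $\delta$ be a small bump supported there with $\delta(\tau)\ne0$. Then $\mathbf{ED}=0$, so $\Omega_1=\Omega_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Constants here depend on $(\Sigma,q,s,H)$ and not on $M$. For signs,
\[
\|W(w)-W(w')\|\le C\sum_a2^{-aH}\min(1,2^a|w-w'|)\le C|w-w'|^H .
\]
We first verify the two roughness bounds with $W$ in place of $v$, writing $\nu_i^W$ and $\zeta_i^W$. For signs the upper bound is immediate. For Brownian motion the $\nu_i^W$ are independent with $E(\nu_i^W)^8\le Cg^4$. Chebyshev's inequality then gives $\Pr([\nu^W]_4>Kg^{1/2})\le C/(K^8J)$ for large $K$.

For the lower bound, select in each block one hat function of \eqref{schauder} whose support lies in the first cell and has length in $[g/8,g/4]$. Call its coefficient $\gamma_{(i)}$. Then
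\[
\Delta_i[W]=R_i+c_i\Sigma^{1/2}\gamma_{(i)},\qquad c_i\asymp g^H,
\]
where the array $(R_i)$ is independent of $(\gamma_{(i)})$ and $E\|R_i\|^2\le Cg^{2H}$. Expand $\avg_i\zeta_i^W\zeta_i^{W\top}$ accordingly. The part involving $R_iR_i^\top$ is positive semidefinite. The cross terms have mean zero and second moment at most $Cg^{4H}/J$. The remaining part has variance at most $Cg^{4H}/J$. Its mean is $\succeq cg^{2H}I$ for $J\ge s$, since the $\bar u_i$ are equally spaced across the window. So the lower bound fails with probability at most $C/J$. Summed over the relevant powers of two, both failure probabilities are small when $K$ and $M$ are large.

Finally, $W$ is bounded and continuous. The map $y\mapsto e^y-e^{W_k(\tau)}y$ has derivative $o_P(1)$ on the range of $W_k$ over the largest window. Hence, uniformly over blocks and grid points, $\nu_i\le O_P(1)\nu_i^W$ and
\[
\Delta_i[v]=\mathrm{diag}(e^{W_k(\tau)})\Delta_i[W]+o_P(1)\nu_i^W .
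\]
Both bounds therefore pass to $v$ after enlarging $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Uniformly on the grid we have $h\le CT^{-c}$ and $TJg^{2s+1}\asymp1$. Since $s-H>1$,
\begin{equation}\label{grid}
(Jn)^{-1/2}\asymp g^s,\qquad\frac1{ng^{2H}}\asymp Jg^{2s-2H}\le hg^{s-H}.
\end{equation}
There are $O(\log T)$ grid points. By Lemma \ref{L3}.1, \eqref{grid} and Markov's inequality, with probability tending to one,
\begin{equation}\label{close}
\big[Z_{\cdot,0}-F\Delta_\cdot[v]\big]_2\le T^{-c}g^H\quad\text{for all }J\in\mathcal J .
\end{equation}
On this event $[Z_{\cdot,0}]_2\le Cg^H$ for every $J$. By Assumption \ref{A4} and Lemma \ref{L2}, $[Z_{\cdot,0}]_2\ge cg^H$ for $J\ge M$.

Put $J_*=T^{H/D}$, which diverges and is $o(T^{1/(2s^2)})$. Since
\[
J^sg^H\asymp(J/J_*)^{s-H/(2s+1)},
\]
we obtain $cJ_*\le\wh J\le CJ_*$. For such $J$, the operator $F(\avg_i\Delta_i[v]\Delta_i[v]^\top)F^\dagger$ has exactly $q$ nonzero eigenvalues, all of order $g^{2H}$. By \eqref{close} and Weyl's inequality, $\wh q=q$.

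Only boundedly many grid points lie in $[cJ_*,CJ_*]$. At each of them $g\asymp T^{-s/D}$ and $h\asymp T^{-(s-H)/D}$, so $g^{s-H}\asymp h^s\asymp r_T$. Thus \eqref{main} and \eqref{grid} give $\|\wh P-P\|=O_P(r_T)$.

The criterion in Step 4 is at most $C\|\wh P-P\|$ at the true $B$, and hence also at $\wh B$. It follows that $\max_k|(I-P)\wh b_k\wh b_k^*|_-\le C\|\wh P-P\|$. Lemma \ref{L2} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Take $g=T^{-s/D}$ and $h=T^{-(s-H)/D}$. Then $g\le h$, $r_T=h^s=g^{s-H}$ and $Thg^{2s}=1$. Let $\wt v_k$ be the convolution of $v_k$ with a compactly supported $C^\infty$ probability kernel of width $g$. The H\"older condition gives
\[
|v_k-\wt v_k|\le Cg^H,\qquad|\wt v_k^{(i)}|\le Cg^{H-i}\quad(1\le i\le s).
\]
By the chain rule, the derivative bounds also hold for $G=\sqrt{\wt v_1+\wt v_1^2}$ and, if $q\ge2$, for $G=\wt v_1/\wt v_2$.

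Let $\delta(w)=\kappa r_T\psi((w-\tau)/h)$, where $\psi$ is a $C^\infty$ bump on $[-1,1]$ with $\psi(0)=1$ and $\kappa\in(0,1)$. For either of these $G$, and for $G=1$ or $G=\wt v_1$, Leibniz's rule yields
\[
\|\delta G\|_{(s)}\le C\kappa r_T(h^{-s}+g^{H-s})\le C\kappa .
\]

(1). Use the two models in the proof of Theorem \ref{T1}.2 with $\wt v=\wt v_1$. They satisfy Assumption \ref{A1} by the last display. By \eqref{covdiff},
\begin{equation}\label{frob}
\|\Omega_1-\Omega_0\|^2\le Cg^{2H}\sum_t\delta(\tau_t)^2\le C\kappa^2Th\,r_T^2g^{2H}=C\kappa^2 .
\end{equation}

(2). Let $\iota_k$ be the coordinate vectors. In Model 0 take $b_k=\iota_k$. In Model 1 replace the first two columns by $\iota_1+\delta\iota_2$ and $\iota_2-\delta(\wt v_1/\wt v_2)\iota_1$. The covariance of $x_t$ changes by $\delta(v_1-v_2\wt v_1/\wt v_2)=O(|\delta|g^H)$ off the diagonal, and by $O(\delta^2)$ on it. Since $|\delta|\le Cg^{s-H}\le Cg^H$, \eqref{frob} holds again, as does \eqref{sep}.

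In both cases $\Omega_0,\Omega_1\succeq cI$. The sum of the two Kullback--Leibler divergences is
\[
\tfrac12\mathrm{tr}\{\Omega_0^{-1}(\Omega_1-\Omega_0)\Omega_1^{-1}(\Omega_1-\Omega_0)\}\le C\kappa^2 .
\]
For small $\kappa$, Pinsker's inequality bounds the total variation distance by $1/2$. The loss $\LL$ is a pseudometric, and the two responses are at distance at least $c\kappa r_T$. An estimate cannot be closer than half this distance to both. The two error probabilities therefore sum to at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Constants may now depend on $B$ and $j$. By \eqref{main} and Assumption \ref{A5}.4, $\|\wh\Pi-\Pi\|+\|\wh P-P\|=O_P(\varrho)$. As in the proof of Theorem \ref{T2}, $|\wh\theta-\theta|_-=O_P(\varrho)$. The uniform tail bound in Assumption \ref{A5}.1 then gives $|\wh\theta-\theta|_+\to_P0$. Write $\theta=\theta_k$ and $\phi=\theta\theta^*$.

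\emph{Linearization.} On one--sided sequences define
\[
\mathcal K\delta=\big((I-P)(\delta\theta^*+\theta\delta^*),\ \theta_0^\top\delta_0\big).
\]
This operator is bounded by \eqref{mult}. It is also bounded below. To see this, let $\delta$ be finitely supported with $\theta_0^\top\delta_0=0$. Replace $b_k$ by $b_k+\varepsilon\delta$, apply Lemma \ref{L2} with $2M$, and let $\varepsilon\to0$. This gives $|\delta|_-\le C\|\mathcal K\delta\|$, and density removes the support restriction. Since $\mathcal K\theta=(0,1)$, the bound extends to all $\delta$.

The estimated operator $\wh{\mathcal K}$ converges to $\mathcal K$ in operator norm. Hence $\wh R$ and $\wh\lambda$ converge in norm to their population versions $R$ and $\lambda$. We have $P\lambda=0$. Also $\lambda\ne0$, since $\langle\lambda,\delta\theta^*+\theta\delta^*\rangle=1$ when $\delta$ is the unit sequence at $(a,j)$.

Put $\delta^\circ=\theta-\wh\theta$. Then $|\delta^\circ\delta^{\circ*}|_-=o_P(\varrho)$ by \eqref{mult}, and $\wh\theta_0^\top\delta_0^\circ=O_P(\varrho^2)$. Thus
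\[
\wh{\mathcal K}\delta^\circ=\big((I-\wh P)(\phi-\wh\theta\wh\theta^*),0\big)+o_P(\varrho),
\]
and so $\check\theta-\theta=-\wh R\phi+o_P(\varrho)$. Using $\phi=\Pi_0\wh V^\dagger\phi$ and $\wh R\wh\Pi_0=0$, we obtain
\[
\check\theta_{a,j}-\theta_{a,j}=\langle\lambda,(\wh\Pi_0-\Pi_0)\wh V^\dagger\phi\rangle+o_P(\varrho).
\]
Insert \eqref{resid} into the least squares formula. The $\beta_i$ contribute $o_P(\varrho)$. The terms $\Pi_r\wh V^\dagger e_{i,r}$ do too, because $\lambda$ is orthogonal to the range of $\Pi_0$ and $\Pi_r=O(h)$ for $r\ge1$. Next, $X_i$ equals $(I_s\otimes A)\zeta_i$ plus terms in $\rho_{i,r}$ and $e_{i,r}$. By \eqref{noise}, their cross products with $e_{i,0}$ contribute $o_P(\varrho)$ and $O_P(1/(ng^{2H}))=o_P(\varrho)$, respectively. They change the Gram matrix by a relative $o_P(1)$. Since $\wh V^\dagger\phi=A\iota_k/\|b_{k,0}\|^2$, the matrix $A$ cancels, and
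\begin{equation}\label{lin}
\check\theta_{a,j}-\theta_{a,j}=\sum_i\alpha_iy_i+o_P(\varrho),\qquad y_i=\langle\lambda,e_{i,0}\rangle,
\end{equation}
with the nonrandom weights
\[
\alpha_i=\|b_{k,0}\|^{-2}\zeta_i^\top\Big(\sum_{i'}\zeta_{i'}\zeta_{i'}^\top\Big)^{-1}\begin{pmatrix}\iota_k\\0\end{pmatrix}.
\]

\emph{Normality.} Roughness gives $[\alpha]_2\asymp[\alpha]_4\asymp(Jg^H)^{-1}$. The sum in \eqref{lin} is a centred quadratic form in the data. As $\lambda\ne0$, its symmetric matrix has squared norm at least $c\sum_i\alpha_i^2/n$. By Assumption \ref{A5}.3 and Lemma \ref{L1}, its variance satisfies $\sigma^2\asymp\varrho^2$.

Let $N=\lfloor\sqrt n\rfloor$. Define $y_i^\circ$ like $y_i$, but truncate $\lambda$ and the moving averages at lag $N$, and omit the first and last $N$ dates of the block. Then $y_i^\circ$ depends only on shocks dated in block $i$, so these variables are independent. The discarded tails of $\lambda$ and of the coefficients tend to zero, and $N/n\to0$. The bounds in the proof of Lemma \ref{L1}.1 therefore give, uniformly in nonrandom $c_i$,
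\[
\Big\|\sum_ic_i(y_i-y_i^\circ)\Big\|_{L^4}=o(n^{-1/2})\Big(\sum_ic_i^2\Big)^{1/2},\qquad\|y_i^\circ\|_{L^4}\le Cn^{-1/2}.
\]
It follows that $\sigma^{-4}\sum_iE(\alpha_iy_i^\circ)^4\le C/J\to0$. Lyapunov's theorem yields $\sigma^{-1}\sum_i\alpha_iy_i\to_DN(0,1)$, and Chebyshev's inequality yields $\sigma^{-2}\sum_i(\alpha_iy_i^\circ)^2\to_P1$.

\emph{Standard error.} Lemma \ref{L1}.1 gives $[e_{\cdot,r}]_4=O_P(n^{-1/2})=o_P(g^H)$. With Lemma \ref{L3}.1, this implies $[X]_4=O_P(g^H)$ and $[\wh\alpha-\alpha]_4=o_P((Jg^H)^{-1})$. Let $\wh y_i=\langle\wh\lambda,Z_{i,0}-\wh\Pi X_i\rangle$. From \eqref{resid}, $\wh\lambda\to_P\lambda$ and $[(\wh\Pi-\Pi)X]_4=O_P((Jn)^{-1/2})$, we get $[\wh y-y^\circ]_4=o_P(n^{-1/2})$. By H\"older's inequality,
\[
\Big|\wh\sigma-\Big\{\sum_i(\alpha_iy_i^\circ)^2\Big\}^{1/2}\Big|\le\sqrt{2J}\big([\wh\alpha-\alpha]_4[\wh y]_4+[\alpha]_4[\wh y-y^\circ]_4\big)=o_P(\varrho).
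\]
Thus $\wh\sigma/\sigma\to_P1$.
\end{proof}

\section{Proofs of the Preliminary Lemmas}

\begin{proof}[Proof of Lemma \ref{L1}]
(1). Write $x_t=\mu(\tau_t)+\sum_jA_{j,t}\xi_{t-j}$. The numbers $a_j=\sup_t\|A_{j,t}\|$ have sum at most $C$. Apart from two terms linear in $\xi$, the centred product $x_{t+l}x_t^\top$ equals
\[
\sum_{i,j}A_{i,t+l}\big\{\xi_{t+l-i}\xi_{t-j}^\top-E(\xi_{t+l-i}\xi_{t-j}^\top)\big\}A_{j,t}^\top .
\]
For fixed $(i,j,l)$ the summands are martingale differences in $t$, for the filtration $\mathcal F_{t+\max(l-i,-j)}$. When the two dates coincide, this uses the constant conditional covariance. By orthogonality for $p=2$, or Burkholder's inequality for $p=4$, their weighted sum has $L^p$ norm at most $Ca_ia_j(\sum_tc_t^2)^{1/2}$. The linear terms are treated in the same way. Summing over $i,j$ gives a bound uniform in $l$. Minkowski's inequality and $\sum_l(1+|l|)^{-2}<\infty$ give the claim.

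(2). Let $V_c=\sum_t|c_{t+1}-c_t|$, so that $T^{-1}\sum_t|c_t|\le V_c$. Now let $a_j=\max_k\|b_{k,j}\|_{(s)}$. For $0\le l\le\sqrt T$,
\[
EY_{t,l}-m_l(\tau_t)=\sum_k\sum_jb_{k,j+l}(\tau_{t+l})b_{k,j}(\tau_t)^\top v_{k,t-j}.
\]
Replacing $\tau_{t+l}$ by $\tau_t$ costs at most $C(l/T)\sum_ja_{j+l}a_j\le C/T$. With $G=b_{k,j+l}b_{k,j}^\top$, summation by parts gives
\[
\Big\|\sum_tc_tG(\tau_t)(v_{k,t-j}-v_{k,t})\Big\|=\Big\|\sum_tv_{k,t}\{c_{t+j}G(\tau_{t+j})-c_tG(\tau_t)\}\Big\|\le Cj\,a_{j+l}a_jV_c .
\]
The sum over $j$ is at most $CV_c$, uniformly in $l$. Finally, the part of $f_k(w)$ beyond lag $\sqrt T$ has $|\cdot|_-$ norm at most $|f_k(w)|_+/T\le C/T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
A closed ball of $|\cdot|_+$ is compact in $\ell^1$, and products are continuous in $\ell^1$. Both conditions in Assumption \ref{A3} are therefore closed, and $\mathcal B_q$ is compact. Also $a_{k,0}^\top b_{k,0}=1$, so $\|b_{k,0}\|\ge1/M$ and $|f_k|_-\ge c$.

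Let $\Lambda(G)$ be the matrix of $2\times2$ minors of $G(z)$. The Cauchy--Binet formula gives
\begin{equation}\label{cb}
\Lambda(Fy)=\sum_{k<l}y_ky_l(b_k\wedge b_l)(b_k\wedge b_l)^* .
\end{equation}
If $Fy=0$, then Assumption \ref{A3}.2 shows that at most one $y_k$ is nonzero, and so $y=0$. Compactness gives the first inequality.

Let $\varepsilon$ be the maximum in the second inequality. Since $\LL$ is bounded on $\mathcal B_q$, we may assume that $\varepsilon$ is small.

\emph{Separating the shocks.} Write $P\wt f_k=Fy$, where $\wt f_k=\wt b_k\wt b_k^*$. Then $c\le\|y\|\le C$, and both $\wt f_k$ and $Fy$ are bounded in $|\cdot|_+$. The map $\Lambda$ is quadratic and $\Lambda(\wt f_k)=0$. Hence \eqref{mult} gives $|\Lambda(Fy)|_-\le C\varepsilon$. By \eqref{cb} and Assumption \ref{A3}.2, $|y_ly_{l'}|\le C\varepsilon$ for $l\ne l'$. So all coordinates of $y$ except the largest in modulus are $O(\varepsilon)$, and
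\[
|\wt f_k-y_{\pi(k)}f_{\pi(k)}|_-\le C\varepsilon
\]
for some index $\pi(k)$. Taking traces at lag zero shows that $y_{\pi(k)}\ge c$. The first inequality, applied to $\wt B$, shows that $\pi$ is injective and thus a permutation.

\emph{Recovering the response.} Put $b=y_{\pi(k)}^{1/2}b_{\pi(k)}$, $\wt b=\wt b_k$ and $G=\wt b\wt b^*-bb^*$. Let $a,\wt a$ be one--sided sequences, bounded in $|\cdot|_+$, with $a^\top b=\wt a^\top\wt b=1$. The scalar sequence $\omega=\wt a^\top b$ is one--sided, and
\[
G(z)\wt a(1/z)=\wt b(z)-b(z)\omega(1/z),\qquad a(z)^\top G(z)\wt a(1/z)=a(z)^\top\wt b(z)-\omega(1/z).
\]
Both left sides have $|\cdot|_-$ norm at most $C\varepsilon$. The sequence $a^\top\wt b$ has no negative powers, so the second identity gives $|\omega(1/z)-\omega_0|_-\le C\varepsilon$. The first identity and \eqref{mult} then give $|\wt b-\omega_0b|_-\le C\varepsilon$. Since $\|\wt b_0\|\ge1/M$, the normalized sequences agree up to sign and an error $C\varepsilon$.
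\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
(1). Put $\Gamma_t=m(\tau_t)+F(\tau_t)v_t$. The weights defining $Z_{i,r}$ have total variation $O(1/n)$, so Lemma \ref{L1}.2 gives
\begin{equation}\label{mean}
EZ_{i,r}=\Delta_i[u^r\Gamma]+O(1/n).
\end{equation}
On block $i$, split
\begin{equation}\label{split}
\Gamma_t=\{m(\tau_t)+F(\tau_t)\bar v_i\}+F(\tau_t)(v_t-\bar v_i).
\end{equation}
By \eqref{taylor}, the first part contributes $O(g^sh^{-r})=O(g)$. On the block, $u_t^rF(\tau_t)=\bar u_i^rF+O(h+r/J)$. So the second part contributes $\bar u_i^rF\Delta_i[v]+O((h+r/J)\nu_i)$. This proves the bound on $\rho$.

The first bound in \eqref{noise} is Lemma \ref{L1}.1. For the second, expand $y_i$ in an orthonormal basis, with coordinates $y_{i,\kappa}$. Since the blocks are disjoint, Lemma \ref{L1}.1 gives
\[
E|\avg_iy_{i,\kappa}e_{i,r}|_-^2\le C(Jn)^{-1}\avg_iy_{i,\kappa}^2 .
\]
Now sum over $\kappa$.

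(2). Since $H<1$ and $J\to\infty$, part (1) shows that $[\rho_{\cdot,r}+e_{\cdot,r}]_2=o_P(g^H)$. Hence
\[
\avg_iZ_{i,0}\otimes Z_{i,0}=F(\avg_i\Delta_i[v]\Delta_i[v]^\top)F^\dagger+o_P(g^{2H}).
\]
The leading term has the same range as $F$, and its $q$th eigenvalue is at least $cg^{2H}$. Therefore $\|\wh V\wh V^\dagger-P\|\to_P0$, and $\|A^{-1}\|\le C$ with probability tending to one. Furthermore $[X-(I_s\otimes A)\zeta]_2=o_P(g^H)$. So, with probability tending to one,
\begin{equation}\label{gram}
\avg_iX_iX_i^\top\succeq cg^{2H}I .
\end{equation}

On this event, $\Phi(w)=F(w)\{\wh V^\dagger F(w)\}^{-1}$ is smooth on the window, with a nonrandom bound. Write its Taylor polynomial at $\tau$ as
\[
\Phi^\circ(w)=\sum_{r<s}\Pi_r\{(w-\tau)/h\}^r .
\]
Then $\Pi_0=FA^{-1}$ and $\|\Pi_r\|\le Ch^r$. The operator $N(w)=I-\Phi^\circ(w)\wh V^\dagger$ has bounded derivatives on the window, and
\[
N(w)F(w)=\{\Phi(w)-\Phi^\circ(w)\}\wh V^\dagger F(w)=O(h^s).
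\]
Define $\beta_i=EZ_{i,0}-\sum_r\Pi_r\wh V^\dagger EZ_{i,r}$. By \eqref{mean}, $\beta_i=\Delta_i[N\Gamma]+O(1/n)$. The first part of \eqref{split}, multiplied by $N$, is smooth and contributes $O(g^s)$. The second contributes $O(h^s\nu_i)$. This proves \eqref{resid}. These bounds hold pathwise, so the dependence of $\Pi$ on $\wh V$ causes no difficulty.

We have
\[
\wh\Pi-\Pi=\{\avg_i(Z_{i,0}-\Pi X_i)X_i^\top\}\{\avg_iX_iX_i^\top\}^{-1}.
\]
By \eqref{gram}, the $\beta_i$ contribute at most $C[\beta]_2/g^H$. The noise terms contribute at most
\[
Cg^{-2H}\sum_{r,r'}\big\{\|\avg_ie_{i,r}\otimes EZ_{i,r'}\|+[e_{\cdot,r}]_2[e_{\cdot,r'}]_2\big\}=O_P\Big(\frac1{g^H\sqrt{Jn}}+\frac1{ng^{2H}}\Big),
\]
by \eqref{noise} and $[EZ_{\cdot,r'}]_2\le Cg^H$. This proves \eqref{main} for $\wh\Pi$.

Finally, $\wh V^\dagger Z_{i,0}$ is among the regressors, so $\wh V^\dagger\wh\Pi_0=I_q=\wh V^\dagger\Pi_0$. Thus all singular values of $\wh\Pi_0$ and $\Pi_0$ are at least one. The projections onto their ranges are $\wh P$ and $P$, and so $\|\wh P-P\|\le2\|\wh\Pi_0-\Pi_0\|$.
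\end{proof}

\end{document}
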